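# Bandit Regret and the Littlestone Dimension of Unions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial bandits with the advice of deterministic experts. The standard regret bounds multiply the number $K$ of actions by the full information complexity of the expert class. We replace this product by a single quantity: the Littlestone dimension $U$ of unions of at most $K$ experts, each expert being viewed as a set of context–action pairs. Every class admits regret $\widetilde{\mathcal O}(\sqrt{UT})$. Up to logarithms, $U$ is never larger than the product, and it can be quadratically smaller. When the class is unknown, an explicit algorithm attains $\widetilde{\mathcal O}(\sqrt{dT})$, where $d$ is the eluder dimension of the realized advice, with no dependence on the numbers of actions or experts. Both results come from playing on several trees of branching experts at once. For the first, the trees are built from a sequential version of Gilmer's entropy argument for union-closed families. We also prove a lower bound for every class in terms of shattering by unions. We use it to show that, in contrast to the full information case, no single dimension determines the minimax regret at all horizons.

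**Keywords:** Contextual Bandits, Branching Experts, Littlestone Dimension, Eluder Dimension.

## 1. Introduction

In the bandit problem with expert advice (Auer et al., 2002) there are $N$ experts and $K$ actions. In round $t=1,\dots,T$, each expert $i$ recommends an action $x_t(i)$. The learner sees the recommendations, draws an action $A_t$, and observes only its loss $\ell_t(A_t)\in[0,1]$. The regret is
$$R_T=\max_i\ \mathbb E\sum_{t=1}^T\big(\ell_t(A_t)-\ell_t(x_t(i))\big).$$
When the experts are policies and $x_t$ lists their responses to a context, this is the adversarial contextual bandit problem.

With full information, the problem is understood class by class. The minimax regret is $\widetilde\Theta(\min\{T,\sqrt{LT}\})$, where $L$ is the multiclass Littlestone dimension (Ben-David et al., 2009; Daniely et al., 2015). Throughout, a tilde hides powers of $\ln(KT)$. With bandit feedback, Exp4 guarantees $\mathcal O(\sqrt{KT\ln N})$, and running it on a sequential cover gives $\widetilde{\mathcal O}(\sqrt{KLT})$ (Daniely and Helbertal, 2013). These bounds charge every bit of the complexity of the class as if it had to be learned by exploring all $K$ actions.

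Gofer et al. (2013) proposed measuring the experts by their realized structure, and analyzed pools that grow as a tree. Their bandit bound is again a product, combining the number of leaves with the amount of branching above the best leaf. On a comb with $N$ leaves it is of order $N^{3/2}\sqrt{T/\ln N}$, while their full information rate is $\sqrt{NT}$. We ask what should replace such products for an arbitrary class.

As an example, consider a pool of rules for choosing a solver. It contains $2^n$ threshold rules that choose between two solvers, and $n$ further rules, each of which always calls a solver of its own. Both $K$ and $L$ are of order $n$, so the standard bound is $n\sqrt T$. But once two actions are set aside, very little complexity remains, and the right rate is about $\sqrt{nT}$. We show that every class has decompositions of this kind, whether or not they are visible in its description, and we identify a quantity that controls them.

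Suppose a team of at most $K$ experts is hidden. We are repeatedly shown a context and an action, must guess whether some member of the team recommends that action, and are then told the answer. Let $U$ be the optimal mistake bound of this noiseless game. Our main result, Theorem 7, is that every known class admits
$$R_T\le 9\log_2(2K)\,\ln(eK^2T)\,\sqrt{UT}.$$
Thus bandit learning of a class is no harder, up to logarithms, than full information learning of its unions. We have $U=\mathcal O(KL\ln K)$, and $U$ is also at most $N$ and at most the rank of the advice over any field. In the example, $U\le 3n$.

We next suppose that nothing is known about the class. Theorem 10 gives an explicit algorithm with regret $\mathcal O(\sqrt{(d+1)T}\ln^{3/2}T)$. Here $d$ is the length of the longest sequence of realized recommendations that keep splitting the experts into finer groups. The algorithm does not need to know $d$.

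Finally, we give a lower bound that applies to every class (Theorem 12). It matches the main result whenever unions are shattered a whole context at a time, and shows that both upper bounds have the right dependence on their parameters. Theorem 7 is not an exact description of the regret of each class. In fact, no bound of the form $\min\{T,\sqrt{DT}\}$ can be one, however $D$ is defined (Theorem 14).

## 2. Teams, splits and trees

The horizon $T$ is known. The advice vectors $x_1,\dots,x_T:[N]\to[K]$, also called contexts, are fixed before the game and revealed one at a time.

> For each round $t=1,\dots,T$
> 1. The learner is shown $x_t$.
> 2. The adversary picks a hidden $\ell_t\in[0,1]^K$, which may be random and may depend on $A_1,\dots,A_{t-1}$.
> 3. The learner draws $A_t$ and observes $\ell_t(A_t)$.

A *class* is a set $\mathcal X$ of possible contexts, and $R_T^*(\mathcal X)$ is the minimax regret when $\mathcal X$ is known. Actions can be renamed separately in each context, so we assume that some context uses all $K\ge2$ actions. The *coalition* of action $a$ in context $x$ is $C(x,a)=\{i:x(i)=a\}$. Let $\mathcal C$ consist of the empty set and all coalitions of the class.

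A *$k$-team* is a nonempty set $G$ of at most $k$ experts. It defines the function $C\mapsto\mathbf 1\{G\cap C\ne\emptyset\}$ on $\mathcal C$. Let $U_k$ be the Littlestone dimension of these functions. This is the largest depth of a complete binary tree, with nodes labeled by coalitions, in which every path agrees with some $k$-team. It equals the optimal mistake bound for predicting the functions online (Littlestone, 1988). We put $U=U_K$.

Our second measure depends only on the realized advice. Order the pairs $(t,a)$ with $C(x_t,a)\ne\emptyset$ lexicographically. A pair *separates* two experts if its coalition contains exactly one of them. A subsequence of pairs is *splitting* if each of its pairs separates two experts that no earlier pair of the subsequence separates. The *splitting number* $d$ is the greatest length of a splitting subsequence. It is the eluder dimension (Russo and Van Roy, 2013) of the functions $(t,a)\mapsto\mathbf 1\{x_t(i)=a\}$, restricted to time order.

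The coalitions of a splitting subsequence have linearly independent indicators, so $d$ is at most the rank of the realized coalitions over any field. Also, $d$ is smaller than the number of distinct experts. A round has at most $d+1$ recommended actions, because all but the last of them form a splitting subsequence.

A *weighted tree* is a sequence of partitions $\mathcal P_0=\{[N]\},\mathcal P_1,\dots,\mathcal P_T$ of the experts, each refining the previous one, with masses $\mu_t(P)>0$ on their cells. The root has mass one, and the masses of the children of a cell sum to at most the mass of that cell. The *cost* of expert $i$ is
$$\lambda(i)=\ln\frac1{\mu_T(P)},\qquad\text{where } i\in P\in\mathcal P_T .$$
If mass is always divided evenly, this is the logarithm of the product of the degrees above $i$, the quantity used by Gofer et al. (2013). The tree *resolves* the pair $(t,a)$ if $C(x_t,a)$ is a union of cells of $\mathcal P_t$. A tree that resolves every pair may be expensive. We will lower the cost by leaving some pairs unresolved.

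## 3. Related work

McMahan and Streeter (2009) and Eldowa et al. (2024) replace the factor $K$ in the Exp4 bound by measures of disagreement among the experts. For deterministic experts these measures essentially count the recommended actions, so the product with $\ln N$ remains. Treating experts as arms gives $\sqrt{NT}$ (Audibert and Bubeck, 2009). If the coalitions have rank $r$, linear bandit algorithms give $\sqrt{rT\ln N}$ (Bubeck et al., 2012). For deterministic experts, Theorem 7 implies all of these worst-case bounds up to logarithms, and it improves on all of them in the example of Section 1. The bound of Raman et al. (2024) for bandit classification is another product, of $L$ and the bandit Littlestone dimension. Corralling (Agarwal et al., 2017) can exploit a decomposition into simpler classes, provided one is supplied.

Realized complexity has mostly been studied with full information. Hazan et al. (2016) and Koren and Livni (2017) use the rank of the loss matrix, Cohen and Mannor (2017) use its covering number, and Mourtada and Maillard (2017) treat growing pools. The eluder bounds of Russo and Van Roy (2013) assume a correct model of the mean rewards and multiply the dimension by a metric entropy. Theorem 10 has neither this assumption nor this factor.

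We borrow several techniques. Our regularizer is a version of the nested entropy of Martin et al. (2022), with partitions that change over time and need not be nested across levels. Lemma 4 is a form of the entropy argument of Gilmer (2022). Brakensiek and Guruswami (2025) combined that argument with minimax duality to sparsify codes, and our plan follows theirs. The new step is Lemma 5, where the sequence of queries may depend on the hidden expert. Lemma 9 is the sampling argument of Karger et al. (1995), applied to partitions. Lower bounds for specially constructed expert classes are given by Seldin and Lugosi (2016), among others. The device of switching off favorable arms, which we use in Theorem 12, also appears in Bacchiocchi et al. (2026).

## 4. Adapting Exp4 to several trees

The algorithm maintains weighted trees numbered $j=0,\dots,J$, where tree $0$ resolves every pair. For a distribution $w$ on the experts, let
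$$\Psi_t(w)=\sum_{j=0}^J2^j\sum_{P\in\mathcal P_t^j}w(P)\ln\frac{w(P)}{\mu_t^j(P)} .$$
The trees and the learning rates may depend on the advice seen so far and on private randomness, but not on the actions or losses.

> **Exp4 on a forest (Exp4.F)**
>
> Parameters: rules for growing the trees, and rates $\eta_1\ge\eta_2\ge\dots>0$.
>
> For each round $t=1,\dots,T$
> 1. Observe $x_t$ and grow each tree by one level.
> 2. Let $w_t$ be a distribution minimizing $F_t(w)=\sum_{\tau<t}w\cdot\widetilde\ell_\tau+\Psi_t(w)/\eta_t$.
> 3. Draw $A_t$ with probabilities $p_t(a)=w_t(C(x_t,a))$.
> 4. Set $\widetilde\ell_t(i)=\ell_t(A_t)\,\mathbf 1\{x_t(i)=A_t\}/p_t(A_t)$.

Let $j(t,a)$ be the largest index of a tree that resolves $(t,a)$. The analysis involves the two quantities
$$\Lambda(i)=\sum_{j=0}^J2^j\lambda_j(i),\qquad s_t=\sum_{a:\,C(x_t,a)\neq\emptyset}2^{-j(t,a)} .$$
The first lemma says that growing the trees can only increase the regularizer.

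**Lemma 1** *We have $0=\Psi_0\le\Psi_1\le\dots\le\Psi_T$ pointwise, and $\Psi_T$ equals $\Lambda(i)$ at the point mass on $i$.*

The second says that the update for an action is damped by the highest tree that resolves it.

**Lemma 2** *Every recommended action has $p_t(a)>0$. For every distribution $w$,*
$$F_t(w)+w\cdot\widetilde\ell_t\ \ge\ F_t(w_t)+\ell_t(A_t)-\frac{\eta_t\,2^{-j(t,A_t)}}{2p_t(A_t)} .$$

**Theorem 3** *The expected regret of Exp4.F with respect to expert $i$ is at most*
$$\mathbb E\left[\frac{\Lambda(i)}{\eta_T}+\frac12\sum_{t=1}^T\eta_ts_t\right].$$

A single tree that immediately splits into $N$ equal singletons gives the usual Exp4 bound. With several trees, an action resolved by tree $j$ counts as only $2^{-j}$ of an action, while the cost of that tree is multiplied by $2^j$. We therefore want, for each $k=2^j$, a tree that leaves about $k$ actions per round unresolved and has cost proportional to $1/k$.

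## 5. Applications

**Known classes.** Fix a distribution $\pi$ on the experts and an integer $k\ge1$. Call a coalition *light* if $\pi(C)\le1/k$. The coalitions of one context are disjoint, so fewer than $k$ of them fail to be light. These are the ones we will leave unresolved.

On light coalitions, $k$ independent draws from $\pi$ do not often mask one another. Their union therefore carries nearly $k$ times the entropy of one draw, and the entropy of the union is limited by $U_k$. We write $H$ for entropy in nats.

**Lemma 4** *Let $I\sim\pi$, and let $C_1,\dots,C_m\in\mathcal C$ be fixed light coalitions. Then*
$$H\big(\mathbf 1\{I\in C_1\},\dots,\mathbf 1\{I\in C_m\}\big)\le\frac{2eU_k}{k}\ln^2(em)+\frac1e .$$

This is not enough, because the adversary can correlate the contexts with the best expert, as in a binary search. Independent draws then come with different query sequences. We concatenate those sequences, and use Lemma 4 to bound how much the queries of one draw reveal about another.

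**Lemma 5** *Let $(I,C_1,\dots,C_n)$ have any joint distribution in which $I\sim\pi$ and every $C_r\in\mathcal C$ is light. Let $b_r=\mathbf 1\{I\in C_r\}$. Then*
$$\sum_{r=1}^nH(b_r\mid C_{\le r},b_{<r})\le1+\frac{18U_k}{k}\ln^2(ekn).$$

The left side is the expected cost of a tree that divides mass according to conditional probabilities. A minimax argument removes the dependence on the distribution.

**Lemma 6** *For every class $\mathcal X$ and every $k\ge1$, there is a randomized rule for growing a weighted tree online such that, on every sequence in $\mathcal X^T$:*

*(i) fewer than $k$ actions are unresolved in each round;*

*(ii) every expert satisfies $\mathbb E\lambda(i)\le3+(18U_k/k)\ln^2(ekKT)$.*

Take $J=\lfloor\log_2K\rfloor$, and let tree $j$ be given by Lemma 6 with $k=2^j$. Tree $0$ resolves every pair. In each round, fewer than $2^{j+1}$ actions have $j(t,a)=j$. For $j<J$ this follows from (i) for tree $j+1$, and for $j=J$ it holds because $K<2^{J+1}$. Hence $s_t\le2(J+1)$.

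In a context that uses all $K$ actions, the $K$-teams shatter any $K-1$ of the coalitions, so $K\le U+1\le 2U$. By (ii),
$$\mathbb E\Lambda(i)\le6K+18(J+1)U\ln^2(eK^2T)\le\overline\Lambda:=20(J+1)U\ln^2(eK^2T).$$
With the constant rate $\eta=\sqrt{\overline\Lambda/((J+1)T)}$, Theorem 3 bounds the regret by $2\sqrt{(J+1)T\overline\Lambda}$. This proves our main result.

**Theorem 7** *For every class $\mathcal X$ and every $T$,*
$$R_T^*(\mathcal X)\le9\log_2(2K)\,\ln(eK^2T)\,\sqrt{UT}.$$

Two further parameters are often easier to compute than $U$. The *chain length* is the greatest length of a sequence of coalitions, each containing an expert that lies in none of the earlier ones. The *non-redundancy* is the greatest number of coalitions, each containing an expert that lies in none of the others. It is a one-sided version of the star number of Hanneke and Yang (2015). Claim 16 in the appendix gives the following.

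**Corollary 8** *We have $R_T^*(\mathcal X)=\widetilde{\mathcal O}(\sqrt{DT})$ when $D$ is any of $N$, $KL$, the chain length, or the rank of $\mathcal C$ over any field. If the advice sequence is known in advance, $D$ can be taken to be its non-redundancy.*

The trees in Lemma 6 come from an existence argument, and we do not claim that they can be found efficiently.

**Unknown classes.** Here the trees are explicit. Let $J=\lfloor\log_2T\rfloor$. For tree $j$, mark each recommended pair $(t,a)$ independently with probability $2^{-j}$. Two experts share a cell of $\mathcal P_t^j$ if no marked pair from rounds $1,\dots,t$ separates them.

Let $K_t$ be the number of actions recommended in round $t$. A child whose experts recommend a marked action receives a fraction $1/((T+1)K_t)$ of its parent's mass. The remaining child, if there is one, receives a fraction $T/(T+1)$.

**Lemma 9** *The expected total number of pairs left unresolved by tree $j$ is at most $2^jd$.*

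An expert recommends only one action per round, so it meets $2^{-j}T$ marks on average. Each tree therefore contributes about $T\ln T$ to $\Lambda(i)$ and about $d$ to $\sum_ts_t$. The learner observes $s_t$ before acting, and can use it to tune the rate.

**Theorem 10** *Run Exp4.F with these trees and $\eta_t=\sqrt{\Gamma/(s_1+\dots+s_t)}$, where $\Gamma=(J+1)T\ln(eT)$. On every advice sequence with splitting number $d$,*
$$R_T\le8\log_2(2T)\sqrt{(d+1)\,T\ln(eT)} .$$

**Remark 11** Each round requires one convex minimization, with a variable for each group of experts whose advice has been identical so far. The algorithm can therefore be run without seeing experts that have not yet branched off. In the bandit model of Gofer et al. (2013), $d$ is less than the number of leaves, so the dependence on the best expert's branch disappears. Lineages may also merge. For instance, let the experts be the routes through a layered network with $m$ edges, and let each round ask for the edge used in some layer. Then $d\le m$, however many routes there are.

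## 6. Lower bounds

Our lower bound uses shattering by teams, with several actions of one context queried together. In a *block tree* of depth $n$, each internal node is labeled by a context $x$ and a set $S$ of actions, and has one child for each $B\subseteq S$. The tree is *shattered by $k$-teams* if every path $(x_s,S_s,B_s)_{s\le n}$ has a $k$-team $G$ with
$$\{x_s(i):i\in G\}\cap S_s=B_s\qquad\text{for all }s .$$
Its *weight* $V$ is the minimum of $\sum_s|S_s|$ over paths. We always have $V\le U_k$, and some tree with $|S|=1$ at every node attains equality.

**Theorem 12** *If $k$-teams shatter a block tree of depth $n$ and weight $V$, then for $T\ge nk$,*
$$R_T^*(\mathcal X)\ge\frac{V}{120}\sqrt{\frac{T}{nk}} .$$

When $V=\Omega(nk)$, this is $\Omega(\sqrt{VT})$. If also $V=\Omega(U)$, it matches Theorem 7. The proof uses losses that react to the learner's past actions, and we do not claim the result for oblivious losses.

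The theorem determines the regret of a broad family of classes. Call a class *symmetric* if, for each expert $i$ and each $c$, some expert recommends $x(i)+c \bmod K$ in every context $x$. This holds for any class closed under relabeling the actions, such as decision trees or multiclass linear predictors. The Natarajan dimension is the largest $n$ for which there are contexts $x_1,\dots,x_n$ and actions $f_s\ne g_s$ such that every choice between $f_s$ and $g_s$, for $s\le n$, is made by some expert.

**Corollary 13** *A symmetric class of Natarajan dimension $n$ satisfies $R_T^*(\mathcal X)\ge\sqrt{nKT}/480$ for $T\ge nK$.*

The logarithm of the number of distinct experts is $\mathcal O(n\ln(K|\mathcal X|))$ (Natarajan, 1989). Hence both Exp4 and Theorem 7 are optimal on every symmetric class, up to factors polylogarithmic in $K$, $T$ and $|\mathcal X|$.

For Theorem 10, apply Theorem 12 with $k=1$ to a binary search tree of depth $n$ for threshold rules. This is essentially the comb construction of Gofer et al. (2013). The regret is $\Omega(\sqrt{nT})$, and every realized sequence has at most $n+1$ distinct experts. Thus $d\le n$, and the dependence on $d$ is optimal. The same sequences have $U\le2\log_2(n+1)$ when $U$ is computed from the realized advice alone. So $d$ cannot be replaced by $U$ when the class is unknown.

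Finally, Theorems 10 and 12 together rule out an exact analogue of the Littlestone dimension.

**Theorem 14** *For every prime $q$ there is a class $\mathcal X_q$ with $q^2$ contexts and $2q+1$ actions such that*

*(i) $R_T^*(\mathcal X_q)\ge q\sqrt T/120$ for $T\ge q^4$;*

*(ii) $R_T^*(\mathcal X_q)=\mathcal O(q^{1/4}T^{3/4}\ln^{3/2}T)$ for $T\ge q$.*

*Consequently, no function $D$ of the class satisfies $R_T^*(\mathcal X)=\widetilde\Theta\big(\min\{T,\sqrt{D(\mathcal X)T}\}\big)$ for all $\mathcal X$ and $T$.*

## Appendix A. Missing proofs

**Proof of Lemma 1:** Let $P$ be a cell at time $t-1$, and let $Q$ range over its children. By the log-sum inequality and the constraint on masses,
$$\sum_Qw(Q)\ln\frac{w(Q)}{\mu_t(Q)}\ge w(P)\ln\frac{w(P)}{\sum_Q\mu_t(Q)}\ge w(P)\ln\frac{w(P)}{\mu_{t-1}(P)} .$$
Sum over cells and trees. The other two assertions follow from the definitions. ■

**Proof of Lemma 2:** Suppose some cell of some tree has $w_t(P)=0$. Moving a fraction $\theta$ of the way toward the uniform distribution then changes $F_t$ by $c\,\theta\ln\theta+\mathcal O(\theta)$ with $c>0$. This is negative for small $\theta$, a contradiction. So all cells have positive weight. Since tree $0$ resolves every pair, all recommended actions have positive probability.

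It also follows that $F_t$ is differentiable at $w_t$. Write $w^j$ for the distribution induced by $w$ on $\mathcal P_t^j$. Then
$$F_t(w)-F_t(w_t)=\nabla F_t(w_t)\cdot(w-w_t)+\sum_j\frac{2^j}{\eta_t}\mathrm{KL}(w^j\|w_t^j),$$
and the first term is nonnegative by optimality. Keep only the term $j=j(t,A_t)$ of the sum, and put $\beta=2^j/\eta_t$. The estimate $\widetilde\ell_t$ has a constant value $z_P\ge0$ on each cell $P$ of this tree. The Gibbs variational inequality gives
$$w\cdot\widetilde\ell_t+\beta\,\mathrm{KL}(w^j\|w_t^j)\ge-\beta\ln\sum_Pw_t(P)e^{-z_P/\beta}\ge\sum_Pw_t(P)\Big(z_P-\frac{z_P^2}{2\beta}\Big),$$
where we used $e^{-z}\le1-z+z^2/2$ for $z\ge0$ and $\ln y\le y-1$. The last sum equals $\ell_t(A_t)-\ell_t(A_t)^2/(2\beta p_t(A_t))$, and $\ell_t(A_t)\le1$. ■

**Proof of Theorem 3:** Define $F_{T+1}(w)=F_T(w)+w\cdot\widetilde\ell_T$. By Lemma 1 and the monotonicity of the rates, $F_1\ge0$ and $F_{t+1}(w)\ge F_t(w)+w\cdot\widetilde\ell_t$. Lemma 2 therefore bounds $\min F_{t+1}-\min F_t$ from below. Summing over $t$ and evaluating $F_{T+1}$ at the point mass on $i$, we get
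$$\sum_t\ell_t(A_t)\le\sum_t\widetilde\ell_t(i)+\frac{\Lambda(i)}{\eta_T}+\sum_t\frac{\eta_t2^{-j(t,A_t)}}{2p_t(A_t)} .$$
Given the trees, the past and $\ell_t$, the expectation of $\widetilde\ell_t(i)$ is $\ell_t(x_t(i))$, and that of $2^{-j(t,A_t)}/p_t(A_t)$ is $s_t$. ■

**Proof of Lemma 4:** Draw $I_1,\dots,I_k$ independently from $\pi$, and let $u_s$ indicate that one of them lies in $C_s$. Let $p_{c,s}$ be the conditional probability that $I_c\in C_s$, given the membership of $I_c$ in $C_1,\dots,C_{s-1}$. For fixed $s$ these variables are i.i.d. over $c$, with mean $\pi(C_s)\le1/k$.

Given all earlier memberships of all $k$ draws, $u_s=0$ has probability $z=\prod_c(1-p_{c,s})$. Let $h$ denote binary entropy. We have $h(z)\ge z\ln(1/z)\ge z\sum_cp_{c,s}$. Since conditioning reduces entropy,
$$H(u_s\mid u_{<s})\ge\mathbb E\,h(z)\ge k\,\mathbb E[p_{1,s}(1-p_{1,s})]\,(1-\pi(C_s))^{k-1}\ge\frac ke\,\mathbb E[p_{1,s}(1-p_{1,s})].$$
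Claim 15 now gives
$$\sum_s\mathbb E[p_{1,s}(1-p_{1,s})]\le\frac{eU_k}{k}\ln(em).\tag{1}$$
For $p\in[0,1]$, let $y=\min\{p,1-p\}\le2p(1-p)$. Then
$$h(p)\le y\ln\frac ey=y\ln(em)+y\ln\frac1{my}\le2p(1-p)\ln(em)+\frac1{em}.$$
By the chain rule, the entropy in the statement is $\sum_s\mathbb E\,h(p_{1,s})$. Combining the last display with (1) finishes the proof. ■

**Proof of Lemma 5:** Denote the sum in the statement by $\mathcal H$. Take $k$ independent copies of $(I,C_1,\dots,C_n)$. Let $G$ be the team formed by their experts, and concatenate their sequences of coalitions. By Claim 15, the conditional entropies of the team's $kn$ answers sum to at most $U_k\ln(ekn)$. We bound from below the contribution of each copy.

Fix a copy, and write $(I,C_r,b_r)$ for its variables and $u_r=\mathbf 1\{G\cap C_r\ne\emptyset\}$. Let $W_r=(C_{\le r},b_{<r})$. Let $O$ consist of all the other copies, and let $Z$ record the membership of $I$ in the coalitions of the preceding copies.

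The triple $(O,Z,W_r)$ determines all queries of the concatenation up to and including $C_r$, and all answers before $u_r$. The contribution of the copy is therefore at least
$$\sum_rH(u_r\mid O,Z,W_r)=\sum_rH(u_r\mid O,W_r)-\sum_r\mathbb I(u_r;Z\mid O,W_r),\tag{2}$$
where $\mathbb I$ denotes mutual information.

Consider the first sum on the right. Let $\chi_r$ indicate that none of the other $k-1$ experts lies in $C_r$. This is a function of $(O,W_r)$, and $u_r=b_r$ when $\chi_r=1$. Since $O$ is independent of the fixed copy and $C_r$ is light, $\mathbb P(\chi_r=1\mid W_r)\ge(1-1/k)^{k-1}\ge1/e$. Independence also gives $\mathbb P(b_r=1\mid O,W_r)=\mathbb P(b_r=1\mid W_r)$. Hence
$$H(u_r\mid O,W_r)=\mathbb E\big[\chi_r\,h\big(\mathbb P(b_r=1\mid W_r)\big)\big]\ge\frac1eH(b_r\mid W_r),$$
and the first sum is at least $\mathcal H/e$.

For the second sum, note that $u_r$ is a function of $(b_r,O,W_r)$. By the chain rule,
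$$\sum_r\mathbb I(u_r;Z\mid O,W_r)\le\sum_r\mathbb I(b_r;Z\mid O,W_r)\le\mathbb I(C_{\le n},b_{\le n};Z\mid O)\le H(Z\mid O).$$
Given $O$, the variable $Z$ is the membership vector of $I\sim\pi$ in fixed light coalitions. Padding with empty sets and applying Lemma 4 with $m=kn$, we obtain
$$H(Z\mid O)\le H_0:=\frac{2eU_k}{k}\ln^2(ekn)+\frac1e .$$

Summing (2) over the copies gives $k(\mathcal H/e-H_0)\le U_k\ln(ekn)$. The lemma follows because $e+2e^2<18$. ■

**Proof of Lemma 6:** Put $B=2+(18U_k/k)\ln^2(ekKT)$. Let $\nu$ be any distribution of $(I,x_1,\dots,x_T)$ on the finite set $[N]\times\mathcal X^T$. We first find a deterministic rule that satisfies (i) and has $\mathbb E_\nu\lambda(I)\le B$.

Let $\pi$ be the law of $I$. Define $y_t(i)=x_t(i)$ if the coalition of this action is light, and $y_t(i)=*$ otherwise. Let $\mathcal P_t$ group the experts by $y_1(i),\dots,y_t(i)$. Every action with a light coalition is resolved, so (i) holds on all sequences.

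Write $Y_t=y_t(I)$. A cell with history $y_{<t}$ has at most $K$ children. Give the child with symbol $y$ the fraction
$$\frac T{T+1}\,\nu(Y_t=y\mid x_{\le t},Y_{<t}=y_{<t})+\frac1{(T+1)K}$$
of its parent's mass, reading the first term as zero if the conditioning event is null. Then
$$\mathbb E_\nu\lambda(I)\le1+\sum_tH(Y_t\mid x_{\le t},Y_{<t}).$$

List the coalitions of all $KT$ pairs $(t,a)$ in order, replacing those that are not light by the empty set. Given the contexts, $Y_t$ and the membership bits of round $t$ determine each other. By the chain rule, and because conditioning reduces entropy, the last sum is at most the sum in Lemma 5 with $n=KT$. Thus $\mathbb E_\nu\lambda(I)\le B$.

Now associate with each rule satisfying (i) its vector of costs, indexed by $[N]\times\mathcal X^T$. Suppose the convex hull of these vectors misses the open convex set where all coordinates are below $B+1$. A separating hyperplane has a nonnegative normal, which we may normalize to a distribution $\nu$. Every rule then has $\mathbb E_\nu\lambda(I)\ge B+1$, a contradiction. So some finite mixture of rules satisfies (ii). ■

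**Proof of Lemma 9:** Reveal the marks in lexicographic order. Call a pair *fresh* if it separates two experts that no earlier marked pair separates. A pair that is not fresh is resolved. Whether a pair is fresh is determined before its own mark is revealed, so the expected number of fresh marked pairs is $2^{-j}$ times the expected number of fresh pairs. The fresh marked pairs form a splitting subsequence, so there are at most $d$ of them. ■

**Proof of Theorem 10:** The bound is trivial if $d\ge T$. Otherwise $K_t\le d+1\le T$ for all $t$.

Let $M_j$ be the number of rounds in which expert $i$ recommends a pair marked for tree $j$. It is binomial with parameters $T$ and $2^{-j}$. Since $2^j\le T$, we have $\mathbb E(2^jM_j)^2\le2T^2$. The choice of masses gives
$$\lambda_j(i)\le1+M_j\ln\big(T(T+1)\big)\le1+2M_j\ln(eT).$$
By the triangle inequality in $L^2$,
$$\sqrt{\mathbb E\Lambda(i)^2}\le(J+1)\big(T+2\sqrt2\,T\ln(eT)\big)\le4\Gamma .$$

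Let $S=\sum_ts_t$. A pair with $j(t,a)=j<J$ is unresolved by tree $j+1$, and there are at most $(d+1)T$ pairs in all. Lemma 9 gives
$$\mathbb ES\le\sum_{j<J}2^{-j}\,2^{j+1}d+2^{-J}(d+1)T\le2(d+1)(J+1).$$

We have $\sum_ts_t/\sqrt{s_1+\dots+s_t}\le2\sqrt S$. Theorem 3 and the Cauchy–Schwarz inequality therefore bound the regret with respect to $i$ by
$$\mathbb E\Big[\Lambda(i)\sqrt{S/\Gamma}+\sqrt{\Gamma S}\Big]\le5\sqrt{\Gamma\,\mathbb ES}\le5\sqrt2\,(J+1)\sqrt{(d+1)T\ln(eT)} .\qquad■$$

**Proof of Theorem 12:** Let $M=\lfloor T/(nk)\rfloor$ and $\delta=1/(20\sqrt M)$. Choose a path in the block tree by taking each $B_s$ to be a uniformly random subset of $S_s$. Let $G$ be a team for this path. Call the actions in $B_s$ *good* and those in $S_s\setminus B_s$ *bad*.

Block $s$ repeats the context $x_s$ for $kM$ rounds. An action in $S_s$ is *open* until it has been played $M$ times in the block. Open actions have independent Bernoulli losses, with mean $1/2-\delta$ if good and $1/2+3\delta$ if bad. All other losses equal $1/2$. Any leftover rounds repeat the last context with all losses equal to $1/2$. We compare the learner with a uniformly random member of $G$, measuring both losses relative to $1/2$.

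Condition on $B_1,\dots,B_{s-1}$ and fix $a\in S_s$. Let $Q\le M$ be the number of plays of $a$ in block $s$ while it is open. Let $\mathbb P_0$ and $\mathbb P_1$ be the joint laws of $B_s\setminus\{a\}$ and the learner's history to the end of the block, when $a$ is bad and good respectively. Put $q_b=\mathbb E_bQ$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le q_0\,\frac{(4\delta)^2}{1/4-\delta^2}\le65\delta^2q_0 .$$
We have $e^{-z}\le1-(1-1/e)z$ on $[0,1]$. The variational inequality for relative entropy, applied to $-Q/M$, then yields
$$\Big(1-\frac1e\Big)\frac{q_1}M\le\frac{q_0}M+\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\Big(1+\frac{65}{400}\Big)\frac{q_0}M .$$
So $q_1\le2q_0$. The learner's expected excess loss on this action is therefore
$$\tfrac12(3\delta q_0-\delta q_1)\ge\delta q_1/4 .$$

No member of $G$ recommends a bad action, and every good action is recommended by at least one of its at most $k$ members. If $a$ is good, Markov's inequality shows that it stays open throughout the block with probability at least $1-q_1/M$. The random member's expected gain from this action is thus at least
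$$\frac12\cdot\frac1k\cdot\delta kM\Big(1-\frac{q_1}M\Big)=\frac\delta2(M-q_1).$$

The two contributions sum to at least $\delta M/4=\sqrt M/80$. Every path contains at least $V$ pairs $(s,a)$, so the expected regret is at least $V\sqrt M/80$. By averaging, the same holds for some fixed path and some fixed expert. Finally, $M\ge T/(2nk)$ and $80\sqrt2<120$. ■

**Proof of Corollary 13:** Let $(x_s,f_s,g_s)_{s\le n}$ witness the Natarajan dimension. Put $k=\lceil K/4\rceil$, and draw shifts $c_1,\dots,c_k$ independently and uniformly modulo $K$. Call $(s,j)$ *clean* if $f_s+c_j$ differs from $f_s+c_l$ and $g_s+c_l$ for all $l\ne j$. This has probability at least $1-2(k-1)/K\ge1/2$. Fix shifts with at least $nk/2$ clean pairs, and let $S_s=\{f_s+c_j:(s,j)\text{ is clean}\}$.

Given any sets $B_s\subseteq S_s$, symmetry provides, for each $j$, an expert that recommends $f_s+c_j$ when this action lies in $B_s$, and $g_s+c_j$ otherwise. Among these $k$ experts, only the $j$th can recommend the action of a clean pair $(s,j)$. Their recommendations therefore meet $S_s$ exactly in $B_s$. Apply Theorem 12 with $V\ge nk/2$. ■

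**Proof of Theorem 14:** The contexts are the $q^2$ nonvertical lines of $\mathbb F_q^2$. Each line has $q$ points, each point lies on $q$ lines, and two points share at most one line. An expert consists of a point $P$ and one bit for each line through $P$. On a line missing $P$, it recommends a null action. On a line through $P$, it recommends the pair formed by the first coordinate of $P$ and its bit for that line.

(i) List all the lines, and at each line take $S$ to be the $q$ actions with bit $1$. Teams with one expert per point shatter the resulting block tree. Apply Theorem 12 with $n=k=q^2$ and $V=q^3$.

(ii) Let $r=\lceil(T/q)^{1/4}\rceil$ and $m=\lceil2T/r^2\rceil$. Call a round *early* if its line has appeared fewer than $m$ times before. At most $T/m\le r^2/2$ lines have a round that is not early. Call a point *busy* once it has been on the line of $rm$ early rounds.

Two points share at most $m$ early rounds. If $r$ points became busy, inclusion–exclusion would give
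$$T\ge r^2m-\binom r2m>\frac{r^2m}2\ge T .$$
Hence fewer than $r$ points ever become busy.

The learner modifies the advice online. In an early round, every expert whose point is not yet busy is reassigned to the null action. This changes the advice of each expert in at most $rm\le2T/r+r$ rounds.

Every remaining non-null coalition is an original coalition that belongs either to a busy point or to a line having a round that is not early. There are at most $2q(r+r^2/2)\le3qr^2$ such coalitions. The indicators of the null coalitions lie in their span together with the constant vector, so the modified advice has $d\le3qr^2+1$. Applying Theorem 10 to it gives regret at most
$$\frac{2T}r+r+\mathcal O\big(r\sqrt{qT}\,\ln^{3/2}T\big)=\mathcal O\big(q^{1/4}T^{3/4}\ln^{3/2}T\big).$$

For the last assertion, suppose such a function $D$ exists. Part (i) at $T=q^4$ forces $D(\mathcal X_q)\ge q^2/\mathrm{polylog}(q)$. At $T=q^2$ the minimax regret would then be at least $q^2/\mathrm{polylog}(q)$. Part (ii) bounds it by $q^{7/4}\,\mathrm{polylog}(q)$, a contradiction for large $q$. ■

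## Appendix B. Additional claims

**Claim 15** *Let a $k$-team $G$ and coalitions $C_1,\dots,C_m\in\mathcal C$ have any joint distribution, and let $u_s=\mathbf 1\{G\cap C_s\ne\emptyset\}$. Then*
$$\sum_{s=1}^mH(u_s\mid C_{\le s},u_{<s})\le U_k\ln(m+1).$$

**Proof** Run a deterministic online predictor that makes at most $U_k$ mistakes (Littlestone, 1988), and let $E_s$ indicate a mistake at step $s$. Given $(C_{\le s},u_{<s})$, the variables $u_s$ and $E_s$ determine each other, and $E_{<s}$ is known. The sum is therefore at most $\sum_sH(E_s\mid E_{<s})=H(E_1,\dots,E_m)$. This vector has at most $U_k$ ones, so it takes at most $(m+1)^{U_k}$ values. ■

**Claim 16** *Every class satisfies the following.*

*(i) $U\le\min\{N,K\log_2N\}$.*

*(ii) $U=\mathcal O(KL\ln K)$.*

*(iii) $U$ is at most the chain length, which is at most the rank of $\mathcal C$ over any field.*

*(iv) If the non-redundancy is $\sigma$, then $U\le\sigma\log_2(K|\mathcal X|+1)$.*

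**Proof** (i) The Littlestone dimension is at most the binary logarithm of the number of functions, and there are at most $\min\{2^N,N^K\}$ teams. The same count handles the example of Section 1. There, the function of a team is determined by its extreme thresholds and its constant rules, which leaves at most $4^n2^n$ possibilities.

(ii) We may assume $U\ge L$. There is a deterministic online predictor of an expert's recommendations that makes at most $L$ mistakes (Daniely et al., 2015). Take a shattered binary tree of depth $U$, and represent each node by a context and an action. For each path choose a team, listed as $K$ experts with repetitions allowed. For each member, record the positions along the path where the predictor errs, together with the correct actions.

These records determine the path, one node at a time. Hence
$$2^U\le\Big(\sum_{j\le L}\binom UjK^j\Big)^K\le\Big(\frac{eUK}L\Big)^{KL}.$$
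With $y=U/(KL)$ this reads $2^y\le eK^2y$, so $y=\mathcal O(\ln K)$.

(iii) Let $C_1,\dots,C_U$ be the coalitions on the all-zero path of a shattered tree. For each $j$, some team meets $C_j$ and none of the earlier coalitions. Thus there is an expert $i_j\in C_j\setminus\bigcup_{l<j}C_l$, and the coalitions form a chain. The incidence matrix of any chain and its experts is triangular with unit diagonal, so it has full rank over every field.

(iv) If the team functions shatter a set of coalitions, then each of these coalitions contains an expert lying in none of the others. The VC dimension of the team functions is therefore at most $\sigma$. By the Sauer–Shelah lemma there are at most $(K|\mathcal X|+1)^\sigma$ such functions, and the bound follows as in (i). ■
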